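# Tight Partial Identification with Marginal Confounder Information for Any Number of Treatments and Arbitrary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Unmeasured confounding leaves causal effects only partially identified, and a known marginal distribution of the confounder can narrow the identified region. Zhang (2024) found the tight region of one interventional probability for binary treatment and outcome. We determine the tight region of linear causal queries over $K$ treatments, for an arbitrary outcome distribution and any confounder distribution on finitely many states. We prove that each endpoint is attained by a model in which fewer than $\frac53\binom K2$ confounder states receive more than one treatment, whatever the numbers of states and outcome values. We also show that $\binom K2$ such states can be unavoidable. Hence $\Theta(K^2)$ confounder states are necessary and sufficient to attain a tight bound, and exactly six when $K=3$. For fixed $K$, this yields an exact pseudo-polynomial algorithm. Finally, closed forms stop at two treatments: with three, the tight bound need not be expressible by radicals, even for a binary confounder.

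## 1. Introduction

Many causal questions compare several drugs, doses or policies through a graded or continuous outcome. When an unmeasured variable $U$ affects both the treatment $X$ and the outcome $Y$, the observed distribution only confines the answer to a region. Finding this region is the task of *partial identification* (PI). Without further information, the region is the "vanilla bound" (Manski, 1990; Tian & Pearl, 2000).

One way to narrow it uses auxiliary variables such as instruments (Balke & Pearl, 1997). Another uses information about the confounder itself, such as its marginal distribution $\mathbb P(U)$ (Li & Pearl, 2022) or its entropy (Jiang et al., 2023). Given $\mathbb P(U)$, Zhang (2024, Theorem 4.5) obtained the tight region of $\mathbb P(y\mid do(x))$ for binary $X$ and $Y$. In that solution, a single confounder state is divided between the treatments, and the others enter through a subset sum.

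We ask what replaces this picture for $K$ treatments and general outcomes. The treatments now compete for the same confounder states, so their separate bounds cannot simply be added. The objective is neither convex nor concave, and its optimum need not lie at a vertex. Our contributions are as follows:

- We give the *tight* PI region for all $K$ and all outcome distributions. Fewer than $\frac53\binom K2$ confounder states need to be divided (Theorem 4.2).
- We prove that this count is optimal up to the factor $5/3$, and determine it exactly for $K\le3$ (Theorem 4.3).
- We give an *if and only if* criterion for vanilla bounds, exact and approximate algorithms for fixed $K$, and hardness results (Propositions 4.1 and 4.4).
- We prove that no formula in radicals exists once $K\ge3$ (Theorem 5.1).

Section 2 sets up the problem and reviews earlier work. Section 3 presents two treatments as a warm-up, and Section 4 contains the main results. Section 5 solves a three-treatment example, and Section 6 concludes. All proofs are in the supplement.

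## 2. Framework, notation and literature review

**Framework and notations.** The causal graph has edges $U\to X$, $U\to Y$ and $X\to Y$. We know $\mathbb P(X,Y)$ and $\mathbb P(U)$. The target is a linear query

$$\theta_g=\sum_{x=1}^K\mathbb E[g_x(Y)\mid do(x)].\tag{1}$$

This covers interventional probabilities, the average treatment effect (ATE), factorial and dose contrasts, and values of randomized policies. The following assumption holds throughout.

**Assumption 2.1.** $X$ takes values in $\{1,\dots,K\}$, $K\ge2$, with $\pi_x:=\mathbb P(X=x)>0$. $U$ takes values in $\{1,\dots,d\}$ with $p_u:=\mathbb P(U=u)>0$. $Y$ takes values in a measurable space $\mathcal Y$. Each $g_x:\mathcal Y\to\mathbb R$ is measurable and attains its minimum and maximum.

A *table* is a nonnegative matrix $q=(q_{xu})$ with row sums $\pi_x$ and column sums $p_u$, that is, a candidate for $\mathbb P(X,U)$. Its *propensities* are $e_{xu}=q_{xu}/p_u$. A state $u$ is *split* if its column has at least two positive entries, and *pure* otherwise.

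A *model* is a table together with laws $\kappa_{xu}$ on $\mathcal Y$ such that $\sum_uq_{xu}\kappa_{xu}=\mathbb P(X=x,Y\in\cdot)$ for all $x$. It sets $\mathbb P(Y\in\cdot\mid do(x))=\sum_up_u\kappa_{xu}$. As in Zhang (2024), $\kappa_{xu}$ is unrestricted when $q_{xu}=0$. The *tight identification region* is the set of values of $\theta_g$ over all models.

Define the score $Z_x=g_x(Y)-\min g_x$ and its cell means $\mu_{xu}=\int Z_x\,d\kappa_{xu}$. For $0<t<\pi_x$, let $Q_x(t)$ be the $(t/\pi_x)$-quantile of $Z_x$ given $X=x$. The vanilla lower bound is

$$V(g)=\sum_x\Big(\mathbb E[g_x(Y)\mathbf 1\{X=x\}]+(1-\pi_x)\min g_x\Big).$$

Every model satisfies

$$\theta_g-V(g)=\sum_{x,u}(p_u-q_{xu})\,\mu_{xu}\ \ge0.\tag{2}$$

Let $\Gamma(g)$ be the infimum of (2) over models, and put $\mathcal{LB}(g)=V(g)+\Gamma(g)$. Thus $\Gamma(g)$ is the gain from knowing $\mathbb P(U)$. The upper bound is $-\mathcal{LB}(-g)$, so it suffices to study lower bounds.

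**Literature review.** The closest work is Zhang (2024). Besides the single-probability formula, it gives subset-sum criteria for vanilla bounds (Theorems 4.1–4.2) and tight ATE bounds for a binary confounder (Theorem 3.5). For larger confounders it brackets the ATE endpoints (Proposition 4.7). All of these concern binary $X$ and $Y$. Its proof perturbs the outcome laws in two states while keeping the table fixed. Our exchange argument also uses two states, but changes the table and two treatments at once.

Li & Pearl (2022) pose the single-probability problem as a nonlinear program. Duarte et al. (2023) treat discrete PI problems by branch and bound. Jun & Zincenko (2026) study a discrete confounder under Gaussian mixture assumptions, with binary treatment. Boushehrian et al. (2026) show that analytical instrumental-variable bounds need exponentially many terms, a different obstruction from ours.

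When the table is *known*, the problem is solved by the stacked distributions of Cross & Manski (2002); see also Molinari & Peski (2006) and Fan et al. (2014). Lemma A.1 restates their idea. Our contribution is the optimization over the unknown table. Carathéodory-type bounds on latent cardinality (Rosset et al., 2018) grow with the observed alphabets, whereas our bound does not depend on the outcome. Using Galois theory to rule out closed-form optima follows Bajaj (1988).

## 3. Tight partial identification with binary treatment

We first state the simplest case of the main theorem. Write $\bar Q_x(\alpha)=\alpha^{-1}\int_0^\alpha Q_x$, with $\bar Q_x(0)=0$.

**Proposition 3.1.** *Let $K=2$. Then*

$$\Gamma(g)=\min_{t,B}\ \big\{\beta\,\bar Q_1(\alpha)+\alpha\,\bar Q_2(\beta)\big\},\qquad \alpha=\pi_1-\mathbb P(U\in B),\quad\beta=p_t-\alpha.\tag{3}$$

*The minimum is over states $t$ and sets $B\not\ni t$ with $\alpha,\beta\ge0$. If $K$ is arbitrary and $g_2,\dots,g_K$ are constant, then (3) holds with its second term omitted.*

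For the query $\mathbb P(y\mid do(x))$ and $s=\mathbb P(U\in B)$, this gives the lower bound

$$\mathbb P(x,y)+\min_{t,B}\ \big(p_t+s-\mathbb P(x)\big)\frac{(\mathbb P(x,y)-s)_+}{\mathbb P(x)-s},$$

where $0/0=0$. This is Theorem 4.5 of Zhang (2024), rearranged. It also covers the ATE. The formula is explicit because one split state suffices, and the margins then determine how that state is divided. Both facts fail for $K\ge3$.

## 4. Tight partial identification with multi-valued treatment

### 4.1. The if and only if condition for vanilla bounds

**Proposition 4.1.** *$\mathcal{LB}(g)=V(g)$ if and only if there are disjoint sets of states $B_1,\dots,B_K$ such that*

$$\mathbb P(X=x,\,Z_x>0)\le\mathbb P(U\in B_x)\le\pi_x\qquad\text{for all }x.$$

For binary $X$ and $Y$, this specializes to both criteria of Zhang (2024). The harder question is the value of the bound when the criterion fails.

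### 4.2. The tight identification region

Let $m_K$ be the largest integer strictly below $\frac53\binom K2$, except that $m_3=3$. In particular, $m_2=1$.

A *reduced allocation* has two ingredients:

1. A partition of the states into possibly empty sets $B_1,\dots,B_K,T$ with $|T|\le m_K$.
2. A nonnegative matrix $(q_{xt})_{x\le K,\,t\in T}$ with column sums $p_t$ and row sums $\alpha_x:=\pi_x-\mathbb P(U\in B_x)$.

For each $x$, cut $(0,\alpha_x)$ into consecutive intervals $I_{xt}$ of lengths $q_{xt}$, in increasing order of $q_{xt}/p_t$. Ties are ordered arbitrarily.

**Theorem 4.2** (Identification of linear queries)**.** *The tight identification region of $\theta_g$ is the closed interval*

$$\big[\,V(g)+\Gamma(g),\ -V(-g)-\Gamma(-g)\,\big],$$

*and*

$$\Gamma(g)=\min_{\text{reduced allocations}}\ \sum_{x=1}^K\ \sum_{t\in T:\ q_{xt}>0}\Big(\frac{p_t}{q_{xt}}-1\Big)\int_{I_{xt}}Q_x.\tag{4}$$

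*Each endpoint is attained by a model with at most $m_K$ split states. For each endpoint, the states of $U$ can be merged into at most $K+m_K$ groups without changing that endpoint.*

Outside $T$, the confounder enters (4) only through $K$ subset sums. The continuous part has at most $Km_K$ variables, whatever $d$ and the outcome distribution may be.

The proof rests on a separation property. After a perturbation that removes ties, any two states of an optimal table that both receive treatments $x$ and $x'$ satisfy

$$\Big(\frac1{e_{xv}}-\frac1{e_{xu}}\Big)\Big(\frac1{e_{x'v}}-\frac1{e_{x'u}}\Big)>1.$$

We then distribute one unit of weight from each split state over pairs of treatments. A sharper form of this inequality shows that no pair collects as much as $5/3$.

A vertex of the polytope of tables has at most $K-1$ split states, so one might expect a bound linear in $K$. This expectation is false.

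**Theorem 4.3** (Quadratically many states are necessary)**.** *For every $K\ge2$ there is an instance with a finite-valued outcome, $g_x(y)=y$ and $d=K(K+1)/2$, with the following properties.*

*(i) Every model attaining $\mathcal{LB}(g)$ has at least $\binom K2$ split states.*

*(ii) Merging any two or more states strictly increases $\mathcal{LB}(g)$.*

Let $N(K)$ be the least number of groups into which $U$ can always be merged while preserving the lower bound. Theorems 4.2 and 4.3 give

$$K+\binom K2\ \le\ N(K)\ <\ K+\frac53\binom K2,\qquad N(2)=3,\quad N(3)=6.$$

### 4.3. Computation

**Proposition 4.4.** *Let $\mathcal Y$ be finite and let all inputs be rational. Put $R=\sum_x(\max g_x-\min g_x)$.*

*(i) Fix $K$. If every $p_u$ is a multiple of $1/n$, then $\mathcal{LB}(g)$ can be computed exactly, as an algebraic number, in time polynomial in $n$ and the input length.*

*(ii) Fix $K$, and suppose $\mathbb P(X=x,Z_x=0)\ge\rho>0$ for all $x$. Then $\mathcal{LB}(g)$ can be computed to within $\varepsilon R$ in time polynomial in $1/\varepsilon$, $1/\rho$ and the input length.*

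*(iii) Deciding whether $\mathcal{LB}(g)=V(g)$ is NP-hard for $K=2$. It is strongly NP-hard when $K$ is part of the input.*

Part (i) applies when $\mathbb P(U)$ is an empirical distribution from $n$ records. By part (iii), unless P = NP, one can neither replace $n$ by $\log n$ in (i) nor make its running time polynomial in $K$.

## 5. Auxiliary example: no closed form with three treatments

Let $K=3$, $\mathcal Y=\{-1,0,1\}$, $p=(0.01,0.99)$ and $\pi=(0.02,0.02,0.96)$. Specify $100\,\mathbb P(x,y)$ by

| | $y=-1$ | $y=1$ |
|---|---|---|
| $x=1$ | $1/990$ | $2/10$ |
| $x=2$ | $1/10$ | $2/990$ |
| $x=3$ | $32$ | $32$ |

The remaining mass of each treatment is at $y=0$. All nine probabilities are positive and rational.

**Theorem 5.1.** *For these data, the tight lower bound of $\mathbb E[Y\mid do(1)]-\mathbb E[Y\mid do(2)]$ equals*

$$\frac1{1000}\ \min_{0<t<1}\Big(\frac2t-\frac1{2-t}+\frac1{1-t}-\frac2{1+t}\Big)\approx0.00386.$$

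*This number has degree five over $\mathbb Q$, with Galois group $S_5$. It is therefore not expressible by radicals.*

Subdividing treatment 3 gives the same conclusion for every $K\ge3$. By contrast, (3) is rational for rational data with finitely many outcomes. Thus the continuous minimization in (4) cannot be replaced by a finite list of formulas in radicals.

The example also shows that joint optimization can change a conclusion. The vanilla lower bound is about $-1.957$. Subtracting the two tight single-treatment bounds gives exactly $0$. Only the joint bound establishes a positive effect.

## 6. Discussion

We have determined the tight PI region of linear queries from marginal confounder information, for any number of treatments and any outcome distribution. The number of confounder states needed to attain a bound is quadratic in the number of treatments. The bound has a closed form for two treatments, but in general no expression by radicals for three or more.

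For $K\ge4$ we have not determined the exact worst-case number of split states. It lies between $\binom K2$ and $m_K$. It would also be useful to treat measured covariates whose joint law with $U$ is unknown, and to impose overlap restrictions on the propensities.

---

# Supplement

Appendix A solves the problem for a fixed table. Appendix B proves Theorem 4.2, and Appendix C proves Propositions 3.1 and 4.1. Appendices D, E and F prove Theorem 4.3, Proposition 4.4 and Theorem 5.1.

## A. The optimum for a fixed table

The *cost* of a model is $\sum_{x,u}p_u\mu_{xu}=\theta_g-\sum_x\min g_x$. Write $S_x(s)=\mathbb P(X=x,Z_x>s)$. For $0\le t\le\pi_x$, define

$$\begin{aligned}G_x(t;q)&=\min\Big\{\sum_up_u\xi_u:\ \xi\in[0,1]^d,\ \sum_uq_{xu}\xi_u=t\Big\}\\&=\max_{w\ge0}\Big\{wt-\sum_u(wq_{xu}-p_u)_+\Big\}.\end{aligned}\tag{5}$$

The second line is linear programming duality. Its bracket vanishes at $w=0$ and is at most $1-w(\pi_x-t)$. Hence, for $t<\pi_x$, the maximum may be restricted to

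$$0\le w\le1/(\pi_x-t).\tag{6}$$

For each $x$, cut $(0,\pi_x)$ into consecutive intervals $I_{xu}$ of lengths $q_{xu}$, in increasing order of $e_{xu}$.

**Lemma A.1** (Stacking, after Cross & Manski, 2002)**.** *The least cost of a model with table $q$ is attained and equals*

$$\Phi(q)=\sum_x\int_0^\infty G_x(S_x(s);q)\,ds=\sum_x\sum_{u:\,q_{xu}>0}\frac{p_u}{q_{xu}}\int_{I_{xu}}Q_x.\tag{7}$$

*The function $\Phi$ is lower semicontinuous and attains its minimum over tables.*

*Proof.* In any model, $\xi_u(s)=\kappa_{xu}(Z_x>s)$ is feasible in (5) for $t=S_x(s)$. Since $\mu_{xu}=\int_0^\infty\xi_u(s)\,ds$, the cost is at least the first expression in (7).

Given $X=x$, break ties in $Z_x$ at random to obtain a rank $\tau$, uniform on $(0,\pi_x)$, with $Z_x=Q_x(\tau)$ almost surely. If $q_{xu}>0$, let $\kappa_{xu}$ be the law of $Y$ given $X=x$ and $\tau\in I_{xu}$. Otherwise, let it be a point mass at a minimizer of $g_x$. We call this the *stacked model*. Its cost is the second expression in (7).

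The set $\{Q_x>s\}$ is a final segment of $(0,\pi_x)$. So in the stacked model, $\xi(s)$ fills the states in decreasing order of $e_{xu}$ and vanishes on empty cells. This is the greedy optimum of the fractional knapsack problem (5), which proves (7).

By (5), $G_x(t;\cdot)$ is a nonnegative supremum of continuous functions. Fatou's lemma then shows that $\Phi$ is lower semicontinuous. The set of tables is compact. ∎

By (2), it follows that

$$\Gamma(g)=\min_q\Phi(q)-\sum_x\int_0^{\pi_x}Q_x.\tag{8}$$

## B. The proof of Theorem 4.2

In the next two lemmas, every $Q_x$ is strictly increasing, $q$ minimizes $\Phi$, and we work with its stacked model.

**Lemma B.1** (Exchange)**.** *Let $x\ne x'$ and $u\ne v$, with all four cells positive. Suppose $I_{xu}$ lies to the right of $I_{xv}$. Put*

$$D=\frac1{e_{xv}}-\frac1{e_{xu}},\qquad D'=\frac1{e_{x'v}}-\frac1{e_{x'u}}.$$

*Then $D,D'>0$ and $DD'>(e_{xu}+e_{x'u})^{-2}$.*

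*Proof.* Write $A=q_{xu}$, $C=q_{xv}$ and $\Delta=\mu_{xu}-\mu_{xv}$. Define $A',C',\Delta'$ likewise for $x'$. Strict monotonicity gives $\Delta>0$ and $\Delta'\ne0$. Let $H(a,b)=ab/(a+b)$. We use two operations, each of which preserves the observed law of $(X,Y)$.

*Concentration.* Move mass $\delta\in(0,C]$ of treatment $x$ from $v$ to $u$. Replace $\kappa_{xu}$ by $(A\kappa_{xu}+\delta\kappa_{xv})/(A+\delta)$ and keep $\kappa_{xv}$. The cost falls by

$$\frac{p_u\Delta\delta}{A+\delta}=\frac{\Delta H(A,\delta)}{e_{xu}}.$$

Take $\delta=\min(C,A')$. If $\Delta'<0$, concentrate $x$ from $v$ to $u$, and concentrate $x'$ from $u$ to $v$ by the same amount. This preserves the column sums and lowers the cost, a contradiction. Hence $\Delta'>0$. So $I_{x'u}$ lies to the right of $I_{x'v}$, and $D,D'\ge0$.

*Pooling.* Replace both $\kappa_{x'u}$ and $\kappa_{x'v}$ by $(A'\kappa_{x'u}+C'\kappa_{x'v})/(A'+C')$. The cost rises by

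$$\Delta'\,\frac{p_vA'-p_uC'}{A'+C'}=\Delta'D'H(A',C').$$

After pooling, mass of $x'$ can move between $u$ and $v$ at no cost.

Now pool $x'$, move mass $\delta$ of $x'$ from $u$ to $v$, and concentrate mass $\delta$ of $x$ from $v$ to $u$. The result is a model, so optimality gives

$$\Delta'D'H(A',C')\ \ge\ \frac{\Delta H(A,\delta)}{e_{xu}}\ >\ \frac{\Delta H(A,C)}{e_{xu}}\cdot\frac{A'}{A+A'}.$$

The strict inequality is immediate if $\delta=C$. If $\delta=A'$, it follows from $A>H(A,C)$. Interchanging $x$ and $x'$ gives

$$\Delta DH(A,C)>\frac{\Delta'H(A',C')}{e_{x'u}}\cdot\frac{A}{A+A'}.$$

Thus $D,D'>0$. Multiplying the two inequalities and cancelling yields

$$DD'>\frac{AA'}{e_{xu}e_{x'u}(A+A')^2}=\frac1{(e_{xu}+e_{x'u})^2}.\qquad∎$$

**Lemma B.2** (Counting)**.** *The table $q$ has at most $m_K$ split states.*

*Proof.* Let $u$ be split, and let $\{x,x'\}$ be a pair with $a=e_{xu}>0$ and $a'=e_{x'u}>0$. Define

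$$\sigma=a+a',\qquad r=\sqrt{\Big(\frac1a-1\Big)\Big(\frac1{a'}-1\Big)},\qquad\omega=\frac{aa'}{1-a}+\frac{aa'}{1-a'}=\frac{2-\sigma}{r^2}.$$

Since $(1-a)(1-a')-aa'=1-\sigma\ge0$, we have $r\ge1$, with equality exactly when $\sigma=1$. For fixed $u$, the weights $\omega$ sum over pairs to

$$\sum_x\sum_{x'\ne x}\frac{e_{xu}e_{x'u}}{1-e_{xu}}=\sum_xe_{xu}=1.\tag{9}$$

So the total weight equals the number of split states.

Fix a pair $\{x,x'\}$. List the states that receive both treatments from right to left in the stacking of $x$. Denote their quantities by $\sigma_i,r_i,\omega_i$. For positive numbers, Cauchy–Schwarz gives $\sqrt{(z+D)(z'+D')}\ge\sqrt{zz'}+\sqrt{DD'}$. Hence Lemma B.1 yields

$$r_{i+1}>r_i+1/\sigma_i.\tag{10}$$

In particular, $r_i>2$ for $i\ge2$.

Put $b_i=r_i-\frac12$. The numbers $(2-\sigma_i)b_i$ and $\sigma_ib_i+1$ sum to $2r_i$, so their product is at most $r_i^2$. Therefore

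$$\omega_i=\frac{2-\sigma_i}{r_i^2}\le\frac1{b_i(\sigma_ib_i+1)}=\frac1{b_i}-\frac1{b_i+1/\sigma_i}.$$

If the list has at least two states, (10) lets us telescope to get $\sum_{i\ge2}\omega_i\le1/b_2<2/3$. Also $\omega_1\le1$ by (9). So each pair collects weight less than $5/3$, and there are fewer than $\frac53\binom K2$ split states.

It remains to treat $K=3$. Two split states cannot have the same support. Indeed, by Lemma B.1 one would have strictly larger propensities throughout that support, although both vectors sum to one.

Thus four or more split states would include one for each two-element support and one state $v$ with full support. A state with two-element support has $r=1$, so it comes first in its list. Hence $v$ has $r>2$ for all three pairs.

For any of these pairs, put $s=(1/a-1)+(1/a'-1)\ge2r$. Then

$$\sigma=\frac{2+s}{1+s+r^2}\ge\frac2{1+r},$$

because the middle expression is nondecreasing in $s$. So $\omega\le2/(r(1+r))<1/3$ for all three pairs, which contradicts (9). ∎

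**Proof of Theorem 4.2.**

**(VALIDITY)** Let the $Q_x$ be arbitrary. For $0<\varepsilon<1$, the functions $Q_x(t)+\varepsilon t$ are strictly increasing. They are the score quantiles of an instance with $\mathcal Y$ an interval $[0,c]$ and $g_x(y)=y$. By (7), its objective satisfies $\Phi\le\Phi^\varepsilon\le\Phi+K\varepsilon$.

Let $q^\varepsilon$ minimize $\Phi^\varepsilon$, and let $q$ be a subsequential limit as $\varepsilon\to0$. A state that is split in $q$ is eventually split in $q^\varepsilon$. By Lemma B.2, $q$ has at most $m_K$ split states. By lower semicontinuity,

$$\Phi(q)\le\liminf\Phi^\varepsilon(q^\varepsilon)\le\min\Phi.$$

Let $T$ be the set of split states of $q$, and let $B_x$ be the set of pure states assigned to $x$. The states of $B_x$ have propensity one. They occupy the final segment of $(0,\pi_x)$ and contribute zero to (8). Hence $\Gamma(g)$ is the value of the sum in (4) at this reduced allocation.

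**(TIGHTNESS)** Conversely, each reduced allocation extends to a table by assigning $B_x$ entirely to $x$. In its stacked model, $\theta_g-V(g)$ equals the sum in (4). This proves (4) and the attainment of the lower endpoint. Replacing $g$ by $-g$ gives the upper endpoint.

For intermediate values, take any model and replace each $\kappa_{xu}$ by

$$(1-\lambda)\kappa_{xu}+\lambda\,\mathbb P(Y\in\cdot\mid X=x),\qquad0\le\lambda\le1.$$

This is again a model, and $\theta_g$ moves linearly to $\sum_x\mathbb E[g_x(Y)\mid X=x]$. So the region is a union of segments with a common point, hence an interval.

Finally, in an optimal model merge each nonempty $B_x$ into one state, averaging the outcome laws with weights proportional to $p_u$. This preserves the observed law and $\theta_g$. In the other direction, any model for a merged confounder lifts to $U$ by copying propensities and outcome laws within groups. The two lower bounds therefore agree. ∎

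## C. The proofs of Propositions 3.1 and 4.1

**Proof of Proposition 3.1.** We have $m_2=1$. If $T=\{t\}$ and $B_1=B$, the margins force $q_{1t}=\alpha$ and $q_{2t}=\beta$. Then (4) becomes (3). If $T$ is empty, the value is zero. This value also occurs in (3), by taking $B=B_1$ and any $t\in B_2$.

If $g_2,\dots,g_K$ are constant, then $Q_2=\dots=Q_K=0$ and $\Phi$ depends only on the first row. The set of possible first rows does not change when treatments $2,\dots,K$ are merged. ∎

**Proof of Proposition 4.1.**

**(NECESSITY)** Take a model in which (2) vanishes, and set $B_x=\{u:q_{xu}=p_u\}$. These sets are disjoint, and $\mathbb P(U\in B_x)\le\pi_x$. Outside $B_x$ we have $\mu_{xu}=0$. So all the mass of $\{X=x,Z_x>0\}$ lies in $B_x$.

**(SUFFICIENCY)** Assign $B_x$ entirely to $x$. The row deficits are nonnegative and sum to the mass of the remaining states, so the table can be completed. In the stacked model, the pure states of $x$ occupy a final segment of length at least $S_x(0)$. The function $Q_x$ vanishes before that segment. Hence (2) is zero. ∎

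## D. The proof of Theorem 4.3

We prescribe propensity vectors, and then build data that force every optimal table to approach them.

**Step 1: the target propensities.** Let $d=K(K+1)/2$ and $\eta=3^{-d}$. Number the pairs $(\ell,k)$ with $1\le\ell<k\le K+1$ lexicographically as $j=1,\dots,d$. For the $j$-th pair, set

$$a_{xj}=3^j\eta^x\quad(k\le x\le K),\qquad\delta_j=\sum_{x=k}^Ka_{xj},\qquad a_{\ell j}=1-\delta_j.$$

All other entries of column $j$ are zero. Since $k\ge2$, we have $\delta_j\le\eta/(1-\eta)<1/3$.

The columns are probability vectors with distinct supports. Exactly $\binom K2$ of them have at least two positive entries, and the first has full support.

For $j\ge2$, let $c_{xj}=\max_{i<j}a_{xi}>0$. Whenever $a_{xj}>0$, we claim that

$$\text{(a)}\ \ a_{xj}>2c_{xj}\qquad\text{or}\qquad\text{(b)}\ \ a_{xj}-c_{xj}>1-a_{xj}.\tag{11}$$

There are three cases.

- If $x\ge k$, each earlier entry of row $x$ is at most $a_{xj}/3$. So (a) holds.
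- If $x=\ell$ and $k=\ell+1$, then $c_{xj}<1/3$ and $a_{xj}>2/3$. So (a) holds.
- If $x=\ell$ and $k>\ell+1$, then $\delta_j\le3\eta\delta_{j-1}<\delta_{j-1}/2$ and $c_{xj}=1-\delta_{j-1}$. So (b) holds.

In all cases $a_{xj}>c_{xj}$.

**Step 2: the data.** For small $\varepsilon>0$, set $p_j=\varepsilon^{2j}$ for $j\ge2$ and $p_1=1-\sum_{j\ge2}p_j$. Put

$$\pi_x=\sum_jp_ja_{xj},\qquad Q_x(t)=\sum_{j\ge2}\varepsilon^{-j}a_{xj}\mathbf 1\{t>\pi_x-p_ja_{xj}\}.$$

Let $\mathcal Y$ be the finite set of values of these functions, which contains $0$, and let $g_x(y)=y$. The last expression in (7) is linear in $Q_x$. For the indicator of a final segment of length $t$, it gives $G_x(t;q)$. Hence

$$\Phi(q)=\sum_{i\ge2}\varepsilon^{-i}\sum_xa_{xi}\,G_x(p_ia_{xi};q).\tag{12}$$

Let $W=\max_x2/a_{x1}$. Since $\pi_x\to a_{x1}$, (6) lets us restrict to $w\le W$ in every term of (12) when $\varepsilon$ is small. By (5), $G_x(p_ia_{xi};q)$ then lies in $[0,Wp_i]$. It is also $W$-Lipschitz in row $x$ of $q$ for the $\ell_1$ norm.

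**Step 3: isolating one column.** Take any sequence $\varepsilon\to0$ and any minimizers $q$ of (12). Pass to a subsequence along which the propensities converge to $e^*$. We prove $e^*_{\cdot j}=a_{\cdot j}$ by induction on $j$. This holds for $j=1$ because $p_1\to1$.

Let $j\ge2$, and assume the claim for all earlier columns. Form $q'$ by replacing column $j$ of $q$ with $p_ja_{\cdot j}$ and absorbing the difference in column 1. For small $\varepsilon$ this is a table, since $q_{x1}\to a_{x1}>0$. Each row changes by at most $2p_j$ in $\ell_1$ norm.

Consider $\varepsilon^{-j}(\Phi(q)-\Phi(q'))$, which is at most zero. By Step 2, the terms with $i<j$ are $O(\varepsilon^{j-i})$ and those with $i>j$ are $O(\varepsilon^{i-j})$. Only $i=j$ survives in the limit.

Fix $x$ in the support $S$ of $a_{\cdot j}$, and abbreviate $a=a_{xj}$, $c=c_{xj}$, $e=e^*_{xj}$. Taking $\xi$ to be the indicator of state $j$ gives $G_x(p_ja;q')\le p_j$.

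For $q$, use the dual in (5) with a fixed $w\in[0,1/c)$. By the induction hypothesis, the states before $j$ eventually contribute zero. The states after $j$ contribute $o(p_j)$. Thus

$$\liminf G_x(p_ja;q)/p_j\ \ge\ wa-(we-1)_+.$$

By continuity, this also holds at $w=1/c$. We conclude that

$$\sum_{x\in S}a_{xj}\psi_x\le0,\qquad\psi_x:=\max_{0\le w\le1/c}\min\{wa-1,\ w(a-e)\}.\tag{13}$$

**Step 4: the column equals its target.** Taking $w=0$ shows $\psi_x\ge-1$. We also have the following bounds.

- If $e>a$, take $w=1/e$. Then $a\psi_x\ge(a/e)(a-e)>a-e$.
- If $c\le e\le a$, take $w=1/c$. Then $a\psi_x\ge(a/c)(a-e)\ge a-e$, and the last inequality is strict unless $e=a$.
- If $e<c$, take $w=1/c$. Then $a\psi_x\ge a(a-c)/c$. Under (11a), this exceeds $a\ge a-e$. Under (11b), it exceeds $1-a$.

The very last situation contradicts (13), because the other terms there sum to at least $-(1-a)$. Hence $a\psi_x\ge a-e$ for every $x\in S$, with equality only if $e=a$. Summing gives

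$$0\ge\sum_{x\in S}a_{xj}\psi_x\ge1-\sum_{x\in S}e^*_{xj}\ge0.$$

Equality must hold throughout, so $e^*_{\cdot j}=a_{\cdot j}$. This completes the induction.

**Step 5: conclusion.** The sequence and the minimizers were arbitrary. So for small enough $\varepsilon$, every minimizing table has at least $\binom K2$ split states and pairwise distinct propensity vectors. This proves (i).

Suppose a proper merging preserved the lower bound. Its optimal model would lift to an optimal model for $U$ with two equal propensity vectors, which is impossible. Merging never decreases the lower bound, so (ii) follows. ∎

## E. The proof of Proposition 4.4

**(i)** There are at most $(d+1)^{m_K}$ choices of $T$. For each, dynamic programming over the remaining states lists the achievable vectors $(\mathbb P(U\in B_x))_x$ among at most $(n+1)^K$ candidates.

Next, enumerate three things: the zero pattern of $(q_{xt})$, the order of the intervals for each treatment, and the step of $Q_x$ that contains each interval endpoint. For fixed $K$ there are polynomially many choices. We may allow every order, since each order defines a model and the increasing order is optimal.

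For each choice, (4) is a rational function of bounded degree in at most $Km_K$ variables. Its domain is described by linear equalities and inequalities. Real quantifier elimination takes polynomial bit time when the number of variables and the degrees are bounded (Renegar, 1992). It therefore computes the range of this function, and hence its infimum as an algebraic number. The least of these infima is $\Gamma(g)$.

**(ii)** Let $p'$ be another confounder distribution. Zero entries are harmless, since those states can be deleted. Given a table $q$ for $p$, scale each column with $p'_u<p_u$ down to mass $p'_u$. Distribute the mass removed from each row among the other columns in proportion to $p'_u-p_u$. This gives a table $q'$ for $p'$ with $\sum_{x,u}|q_{xu}-q'_{xu}|=\|p-p'\|_1$.

For $s\ge0$ we have $S_x(s)\le\pi_x-\rho$, so (6) restricts $w$ to $[0,1/\rho]$. By (5), each $G_x(S_x(s);\cdot)$ changes by at most $(1+1/\rho)\|p-p'\|_1$. Integrating in (7), and then interchanging $p$ and $p'$, gives

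$$|\mathcal{LB}_p(g)-\mathcal{LB}_{p'}(g)|\le\frac{2R}\rho\|p-p'\|_1.$$

Take $n=\lceil2d/(\varepsilon\rho)\rceil$. Round $p$ to a distribution $p'$ on multiples of $1/n$ with $\|p-p'\|_1\le d/n$, and apply (i).

**(iii)** Let $c_1,\dots,c_d$ be positive integers with sum $Kb$, where $b$ is an integer. Take binary $Y$, $g_x(y)=y$, and

$$p_u=\frac{c_u}{Kb},\qquad\pi_x=\frac1K,\qquad\mathbb P(X=x,Y=1)=\frac{b-1/2}{Kb}.$$

By Proposition 4.1, the bound is vanilla exactly when the integers can be divided into $K$ groups of sum $b$. For $K=2$ this is PARTITION, which is NP-hard. For variable $K$ it contains 3-PARTITION, which is strongly NP-hard (Garey & Johnson, 1979). ∎

## F. The proof of Theorem 5.1

Write $h(t)$ for the function minimized in the theorem. Direct expansion gives

$$h'(t)=-\frac{F(t)}{E(t)^2},\qquad E(t)=t(1-t)(2-t)(1+t),$$

$$F(t)=6t^5-21t^4+36t^3-25t^2-8t+8.$$

**Step 1: the real roots.** At $-1,0,1,2$, the polynomial $F$ takes the values $-72,8,-4,36$. So it has a root in each of $(-1,0)$, $(0,1)$ and $(1,2)$.

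The squares of its five complex roots sum to $(21/6)^2-2\cdot36/6=1/4$. Since one root exceeds $1$, they cannot all be real. Hence exactly three are real.

Let $t^*$ be the root in $(0,1)$. It minimizes $h$ on that interval, since $h\to+\infty$ at both ends. From $F(1/2)>0>F(3/5)$ we get $1/2<t^*<3/5$.

**Step 2: the tight bound.** Here $g_1(y)=y$, $g_2(y)=-y$ and $g_3=0$. Measure all masses in units of $1/100$. The two states then have masses $1$ and $99$, and treatments 1 and 2 each have mass $2$. Let $n_x^\pm$ be the mass of $\{X=x,\ g_x(Y)=\pm1\}$. Then

$$(n_1^+,\,99n_1^-)=(0.2,\,0.1),\qquad(n_2^+,\,99n_2^-)=(0.1,\,0.2).$$

Let $t_x$ be the mass of treatment $x$ in state 1. Tables correspond exactly to pairs $t_1,t_2\ge0$ with $t_1+t_2\le1$. Put $f_x=100\,\mathbb E[g_x(Y)\mid do(x)]$ for $x=1,2$.

Suppose $t_x\ge1/50$. Each unit of mass enters $f_x$ with weight $1/t_x$ in state 1, and with weight $99/(2-t_x)\ge1/t_x$ in state 2. Hence

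$$f_x\ \ge\ \frac{n_x^+}{t_x}-\frac{99n_x^-}{2-t_x}\ \ge\ -0.2.\tag{14}$$

When $t_x\ge n_x^+$, the first inequality is attained. To attain it, put all the $+1$ mass in state 1 and all the $-1$ mass in state 2, and fill both cells with the outcome $0$.

Suppose instead that $t_x<1/50$. State 1 contributes at least $-1$, and state 2 holds at least $n_x^+-t_x$ of the $+1$ mass. Therefore

$$f_x\ge-1+\frac{99(0.1-0.02)-0.2}{2}=2.86.$$

So $f_1+f_2>2$ if either $t_x$ is below $1/50$.

Otherwise we apply (14) to both treatments. Its middle expression is decreasing in $t_x$, and $t_2\le1-t_1$. This gives

$$f_1+f_2\ge h(t_1)/10\ge h(t^*)/10.$$

Equality is attained at $(t_1,t_2)=(t^*,1-t^*)$. Since $h(t^*)/10\le h(1/2)/10=0.4<2$, the tight lower bound is $h(t^*)/1000$.

The same estimates show that the separate minima of $f_1$ and $f_2$ are $0.1$ and $-0.1$, each attained at $t_x=1$. They sum to zero, as stated in Section 5.

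**Step 3: irreducibility.** Modulo 5,

$$F\equiv t^5-t^4+t^3+2t+3.$$

Its values at $0,1,2,3,4$ are $3,1,1,3,3$, so it has no linear factor.

Suppose it had an irreducible quadratic factor $t^2-st+c$, with root $\gamma\in\mathbb F_{25}$. Then $\gamma^2=s\gamma-c$ and $\gamma^5=s-\gamma$. Substituting gives

$$F(\gamma)=\big[1+s^2-s^3+c(2s-1)\big]\gamma+\big[s+cs^2-c^2-sc+3\big].$$

Both brackets must vanish in $\mathbb F_5$. The first vanishes only at $(s,c)=(0,1),(1,4),(2,1),(4,1)$. At these points the second equals $2,3,1,3$. So $F$ is irreducible modulo 5, and hence over $\mathbb Q$.

**Step 4: the Galois group.** An irreducible rational polynomial of prime degree with exactly two non-real roots has the full symmetric Galois group. Thus $F$ has Galois group $S_5$.

The field $\mathbb Q(t^*)$ has prime degree five, so $h(t^*)$ is either rational or generates it. If $h(t^*)$ were rational, then $E(t)\big(h(t)-h(t^*)\big)$ would be a nonzero rational polynomial of degree at most four that vanishes at $t^*$. This is impossible.

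Hence the tight bound generates $\mathbb Q(t^*)$, whose normal closure has the non-solvable Galois group $S_5$. The bound is therefore not expressible by radicals. ∎
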